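# Efficient Estimation and the Worst-Case Cost of Working Independence in Generalized Semiparametric Regression for Longitudinal Data with Bounded Sampling Intensity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the constant covariate effects in a generalized regression model for longitudinal data whose other effects vary with time. The mean is specified given the current covariates only. Visits are noninformative for this mean but may otherwise depend on the subject's history. We construct one estimator that is asymptotically at least as precise as the profile local linear estimator of Sun, Sun and Zhou (2013) with any weight. It requires bounded covariates, a smooth increasing link, a rank condition, moments of order above two, and coefficient functions of bounded variation. Suppose in addition that the cumulative sampling intensity is at most $m$, and that the errors are marginally nondegenerate with bounded conditional variance. We then derive the semiparametric efficiency bound and show that the estimator attains it under arbitrary within-subject dependence. In that setting, working independence with inverse-variance weights inflates the variance by at most $(\kappa_++\kappa_-)^2/(4\kappa_+\kappa_-)$, where $\kappa_\pm$ solve $\kappa-1-\log\kappa=m$. This constant is sharp. The loss can be exponential in $m$ for all weights simultaneously.

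**Key Words:** Bounded variation; Counting process; Marginal model; Optimal instrument; Sampling adjusted estimation; Semiparametric efficiency; Time-varying effects; Working independence.

## 1 Introduction

Let $Y(t)$, $0\le t\le\tau$, be a response process, and let $X(t)\in\mathbb R^q$ and $Z(t)\in\mathbb R^p$ be covariate processes. For each of $n$ independent and identically distributed subjects, they are recorded at finitely many random visit times. The generalized semiparametric regression model specifies

$$E\{Y(t)\mid X(t),Z(t)\}=\varphi\{\gamma(t)^\top X(t)+\beta^\top Z(t)\},\tag{1}$$

where $\varphi$ is a known inverse link, $\gamma$ is an unknown function and $\beta$ is the parameter of interest.

For the identity link, Martinussen and Scheike (1999) and Lin and Ying (2001) estimated $\beta$ with the help of a model for the visits. Sun and Wu (2005) dispensed with that model. Sun, Sun and Zhou (2013), henceforth SSZ, treated a general link, and Sun et al. (2019) extended the approach to richer mean structures. Theorem 1 of SSZ gives root-$n$ asymptotic normality of a weighted profile local linear estimator when $\gamma$ and certain moments of the design are twice differentiable. SSZ identified the best weight for independent repeated measurements and left the dependent case open.

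Efficiency under dependence is well understood when each mean is specified given *all* the covariates and visit times of the subject. Wang, Carroll and Lin (2005) and Cheng, Zhou and Huang (2014) attain the bound with a correct working covariance. Li (2011) and Cheng, Honda and Li (2016) estimate a covariance that is a smooth function of the visit times, and Young and Shah (2024) minimize an estimated sandwich variance. Model (1) does not imply this stronger specification. If a response can influence later covariates or visits, covariance weighting can be inconsistent (Pepe and Anderson (1994)).

Less is known for the marginal specification. Lai and Small (2007) combined finitely many valid moment conditions in a parametric model. Hristache and Patilea (2011), extending Chamberlain (1987), obtained the bound for a fixed number of moment restrictions with different conditioning variables. They impose a condition on the joint law of the residuals, and state the case with unknown functions as a conjecture. For point process regression, Guan, Jalilian and Waagepetersen (2015) showed that the best first-order estimating function solves a Fredholm equation, and Huang and Huang (2023) combined finitely many prespecified weights. We know of no earlier efficiency bound or efficient estimator for (1) with unspecified sampling and dependence.

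This paper makes three contributions. All assume noninformative sampling, bounded covariates, a smooth increasing link, a rank condition, moments of order above two, and $\gamma$ of bounded variation.

First, we give one estimator that is asymptotically at least as precise as every SSZ estimator. The coefficients may jump, visit times may have atoms, and no smoothness of the design is needed.

Second, we find the efficiency bound and prove that this estimator attains it. Here we also assume that the errors are marginally nondegenerate with bounded conditional variance, and that each visit has conditional probability bounded away from zero of being the last. The latter holds for every bounded intensity. The repeated measurements may even be perfectly correlated.

Third, for such errors and cumulative intensity at most $m$, we determine the exact worst-case loss of the weight proposed by SSZ. It is about $5.5$ for $m=1$ and about $78$ for $m=3$.

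Section 2 defines the estimator and Section 3 states the results. Section 4 gives two examples, and Section 5 describes the limits of the theory. The formal conditions and the proofs are in the Appendix.

## 2 Orthogonal instrument estimation approach

### 2.1 Preliminaries

We drop the subject index. A subject is seen at times $T_1<\dots<T_N$, where the random number $N$ accounts for dropout. Let $Y_j$ be the response at visit $j$ and let $H_j=(T_j,X_j,Z_j)$. Write $N(t)$ for the number of visits up to time $t$, and $N(J)$ for the number in a set $J$.

The measure $\nu(B)=E\sum_j\mathbf 1\{(H_j,Y_j)\in B\}$ describes a typical visit $(H,Y)$, where $H=(T,X,Z)$. Conditional expectations under the normalized measure are written $E_\nu$. The $L^r(\nu)$ norm is $\|\cdot\|_r$, and $\nu(J)$ stands for $\nu(T\in J)$. Elements of $L^r(\nu)$ are always functions of $H$.

Let $(\beta_0,\gamma_0)$ be the true value. Put $\eta_0=\gamma_0(T)^\top X+\beta_0^\top Z$, $\mu=\varphi(\eta_0)$, $\dot\mu=\dot\varphi(\eta_0)$, $\varepsilon=Y-\mu$ and $\sigma^2(H)=E_\nu(\varepsilon^2\mid H)$. Model (1) and the noninformative sampling and censoring assumptions of SSZ give

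$$ES_f=0\quad\text{for every bounded }f,\qquad\text{where}\quad S_f=\sum_{j=1}^Nf(H_j)\varepsilon_j.\tag{2}$$

We take (2) as the model for the observed data.

Let $\mathcal F$ be the set of bounded $\mathbb R^p$-valued functions $F(H)$, called instruments, such that

$$\int F\dot\mu X^\top a(T)\,d\nu=0\ \text{ for all bounded }a,\qquad\int F\dot\mu Z^\top d\nu=I.\tag{3}$$

Put $V(F)=ES_F^{\otimes2}$, where $x^{\otimes2}=xx^\top$. The covariance matrix $A^{-1}\Sigma A^{-1}$ in Theorem 1 of SSZ, for a limiting weight $w(H)\ge0$, equals $V(F_w)$ with

$$F_w=A^{-1}w\big[Z-E_\nu(w\dot\mu ZX^\top\mid T)\{E_\nu(w\dot\mu XX^\top\mid T)\}^{-1}X\big]\mathbf 1(t_1\le T\le t_2).\tag{4}$$

The matrix $A$ is the one that yields the second identity in (3). The first identity holds by construction, so $F_w\in\mathcal F$. We optimize over all of $\mathcal F$.

### 2.2 Estimation procedures

Let $\rho=\rho_n\to0$ with $n^c\rho\to\infty$ for every $c>0$; for example, $\rho=1/\log n$. Put $h=\rho n^{-1/2}$. Divide the subjects into two groups of size $n_0=\lceil\rho n\rceil$ and a third of size $n_3=n-2n_0$. Let $\mathbb P_k$ denote the average over group $k$.

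*Step 1: pilot fit.* Let $\Phi$ be a primitive of $\varphi$, and let $TV(\gamma)$ be the sum of the total variations of the components of $\gamma$. Let $(\tilde\beta,\tilde\gamma)$ minimize

$$\mathbb P_1\sum_j\{\Phi(\eta_j)-Y_j\eta_j\}+h\,TV(\gamma),\qquad\eta_j=\gamma(T_j)^\top X_j+\beta^\top Z_j.\tag{5}$$

Write $\tilde\eta$ for the fitted index, $\tilde\mu=\varphi(\tilde\eta)$ and $\tilde w=\dot\varphi(\tilde\eta)$.

*Step 2: time cells.* Starting from $s_0<0$, let $s_k$ be the first $t$ with $\mathbb P_1N((s_{k-1},t])\ge h$, for as long as such a $t$ exists. Put $J_k=(s_{k-1},s_k]\cap[0,\tau]$, and extend the last cell to $\tau$.

*Step 3: orthogonalization.* Let $\mathbf f(H)\in\ell^2$ have components $e^{-|H|^2}(2^{|\alpha|}/\alpha!)^{1/2}H^\alpha$, indexed by multi-indices $\alpha$. Then $\mathbf f(H)^\top\mathbf f(H')=e^{-|H-H'|^2}$. Define

$$\hat G_k=\mathbb P_2\sum_{j:T_j\in J_k}\tilde w_jX_jX_j^\top,\qquad\hat B_k=\mathbb P_2\sum_{j:T_j\in J_k}\tilde w_j\mathbf f(H_j)X_j^\top,$$

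and set $\hat{\mathbf f}(H)=\mathbf f(H)-\hat B_k\hat G_k^{-1}X$ for $T\in J_k$.

*Step 4: update.* Put

$$\xi=\sum_j\hat{\mathbf f}(H_j)(Y_j-\tilde\mu_j),\qquad\hat D=\mathbb P_3\sum_j\hat{\mathbf f}(H_j)\tilde w_jZ_j^\top,\qquad\hat\Omega=\mathbb P_3\xi^{\otimes2}+\rho I.$$

The estimator is

$$\hat\beta=\tilde\beta+\hat V\hat D^\top\hat\Omega^{-1}\mathbb P_3\xi,\qquad\hat V=(\hat D^\top\hat\Omega^{-1}\hat D)^{-1}.\tag{6}$$

These quantities exist with probability tending to one, and are set to zero otherwise.

The cells are short enough to approximate a function of bounded variation within $o(n^{-1/2})$ in $L^1(\nu)$. This removes the need for a smooth design. Such short cells would ordinarily cause a bias of order $(n_0h)^{-1}$, which exceeds $n^{-1/2}$. In (6), that bias is multiplied by a power of the pilot error and becomes negligible.

The individual devices are known. Total variation penalties were studied by Mammen and van de Geer (1997). A vanishing training fraction appears in Bickel (1982), and separate samples for separate nuisance estimates in Newey and Robins (2018). Step 4 is a regularized method of moments in the sense of Carrasco and Florens (2000); see Bennett and Kallus (2023) for a kernel version.

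### 2.3 Computational algorithm

Replacing $\gamma$ by the step function that interpolates it at the visit times of group 1 cannot increase (5). We therefore minimize over such step functions, which is a finite convex problem.

Each $\hat{\mathbf f}(H)$ is a finite linear combination of values of $\mathbf f$, so all the required inner products are kernel evaluations. If $\Xi$ has as columns the vectors $\xi$ of group 3, then

$$\hat\Omega^{-1}=\rho^{-1}\{I-\Xi(\Xi^\top\Xi+n_3\rho I)^{-1}\Xi^\top\}.$$

Thus (6) is computed from an $n_3\times n_3$ matrix, without iteration.

## 3 Statistical inferences of semiparametric model

### 3.1 Asymptotic properties

Condition A of the Appendix consists of (2), bounded covariates, a positive and locally Lipschitz $\dot\varphi$, a moment of order $2+v$ for $\sum_j(1+|Y_j|)$, finite $TV(\gamma_0)$, and a rank condition. The requirement on $\dot\varphi$ holds for the identity, logarithmic, logit and probit links. The other requirements follow from the conditions of SSZ.

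For symmetric matrices, $B_1\le B_2$ means that $B_2-B_1$ is nonnegative definite.

**Theorem 1.** *Assume Condition A. There are covariance matrices $V_n=O_p(1)$, determined by the data $\mathcal D$ of groups 1 and 2, with the following properties.*

*(a) $\hat\beta-\beta_0=O_p(n^{-1/2})$, and for every $u\in\mathbb R^p$,*

$$E\big[\exp\{iu^\top n^{1/2}(\hat\beta-\beta_0)\}\mid\mathcal D\big]-\exp(-u^\top V_nu/2)\xrightarrow{P}0.$$

*(b) $V_n\le\hat V+o_p(1)$, and $\hat V\le V(F)+o_p(1)$ for every $F\in\mathcal F$. In particular, $V_n\le A^{-1}\Sigma A^{-1}+o_p(1)$ for every weight and interval $[t_1,t_2]$ covered by Theorem 1 of SSZ.*

### 3.2 Efficiency bound and confidence regions

Condition B adds two requirements. The errors satisfy $E_\nu(|\varepsilon|\mid H)\ge c$ and $\sigma^2\le C$. Given the record so far, each visit is the last with probability at least $c$. The second requirement holds whenever the visit intensity, given a history that includes the observed responses, is bounded. It also holds for scheduled visits with a dropout probability bounded away from zero.

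Define the covariance operator $\mathcal C$ on $L^2(\nu)$ by $\int f\,\mathcal Cf'\,d\nu=ES_fS_{f'}$. Lemma 5 shows that Condition B makes $\mathcal C$ bounded with a bounded inverse.

Let $\mathcal M$ be the closed subspace of functions $\dot\mu X^\top a(T)$ with $\|a\|_2<\infty$. Let $d_*$ be the componentwise residual of $\dot\mu Z$ after projection on $\mathcal M$ in the inner product $\int f\,\mathcal C^{-1}f'\,d\nu$. Define

$$V_*=\Big\{\int d_*(\mathcal C^{-1}d_*)^\top d\nu\Big\}^{-1},\qquad F_*=V_*\mathcal C^{-1}d_*.\tag{7}$$

The inverse exists by the rank condition. The function $F_*$ satisfies (3), although it may be unbounded, and $V(F_*)=V_*$. The equation $\mathcal CF_*=V_*d_*$ is the counterpart of the Fredholm equation of Guan, Jalilian and Waagepetersen (2015).

**Theorem 2.** *Assume Conditions A and B.*

*(a) With $S_{F_*,i}$ denoting the value of $S_{F_*}$ for subject $i$,*

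$$n^{1/2}(\hat\beta-\beta_0)=n^{-1/2}\sum_{i=1}^nS_{F_*,i}+o_p(1)\xrightarrow{d}N(0,V_*),\qquad\hat V\xrightarrow{P}V_*.$$

*(b) The model consisting of all laws that satisfy Condition A contains differentiable paths through the true law, with scores forming a linear space, relative to which $S_{F_*}$ is the efficient influence function for $\beta$. Hence every regular estimator has a limit law that is a convolution of $N(0,V_*)$ with another law. No estimator has smaller local asymptotic minimax risk than $N(0,V_*)$ under a subconvex loss. The estimator $\hat\beta$ is regular along these paths.*

Under Conditions A and B, the region $\{\beta:n(\hat\beta-\beta)^\top\hat V^{-1}(\hat\beta-\beta)\le\chi^2_{p,1-\alpha}\}$ therefore has asymptotic coverage $1-\alpha$.

### 3.3 The cost of working independence

Let $F_0$ be the instrument (4) with $[t_1,t_2]=[0,\tau]$ and $w=\dot\mu/\sigma^2$, the weight that SSZ derived for independent measurements. If distinct visits are uncorrelated, in the sense that $\mathcal C$ is multiplication by $\sigma^2$, then $F_*=F_0$. The next theorem shows how far apart their variances can be in general.

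Condition C keeps the requirement on the errors in Condition B. It also asks that $N(\cdot)$ have a continuous compensator $\Lambda$ with $\Lambda(\tau)\le m$. When there is an intensity $\lambda$, this means $\int_0^\tau\lambda(t)\,dt\le m$. Condition C implies Condition B.

For $m>0$, let $\kappa_-<1<\kappa_+$ be the roots of $\kappa-1-\log\kappa=m$, and put

$$K(m)=\frac{(\kappa_++\kappa_-)^2}{4\kappa_+\kappa_-}.$$

**Theorem 3.** *Assume Conditions A and C.*

*(a) For every $f\in L^2(\nu)$,*

$$\kappa_-\int f^2\sigma^2d\nu\le ES_f^2\le\kappa_+\int f^2\sigma^2d\nu.$$

*(b) $V_*\le V(F_0)\le K(m)V_*$.*

*(c) For each $m>0$, none of $\kappa_-$, $\kappa_+$ and $K(m)$ can be improved over the laws satisfying these conditions, even for the identity link with $p=1$ and $q=2$.*

*(d) For each $m>0$, there is a law satisfying these conditions, with the identity link and $p=q=1$, under which $V(F_w)\ge\frac18(e^{m/2}-1)V_*$ for every instrument of the form (4).*

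As $m\to\infty$, we have $\kappa_+\sim m$ and $\kappa_-\sim e^{-m-1}$, so $K(m)\sim me^{m+1}/4$. Part (d) shows that no choice of weight in the SSZ estimator removes the exponential growth.

## 4 Two examples

In both examples the link is the identity, $\beta_0=0$ and $\gamma_0=0$. The response is a random intercept, $Y(t)=\varepsilon$. The variables $\varepsilon$ and $U$ are independent symmetric signs, independent of all other ingredients. Thus (2) holds and $\sigma=1$.

**Example 1 (no weight suffices).** Let $\tau=2$, $X=1$ and $Z(t)=Ut$, a treatment-by-time interaction. Put $\pi=e^{-m/2}$. Independently in each of $(0,1]$ and $(1,2]$, one visit occurs with probability $1-\pi$, at a uniformly distributed time. The cumulative hazard in each period is at most $\log(1/\pi)$, so Conditions A and C hold.

The instrument $F=U\,\mathrm{sign}(T-1)/(1-\pi)$ satisfies (3). The sum $S_F$ vanishes unless exactly one visit is missed, and therefore

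$$V_*\le V(F)=2\pi/(1-\pi).$$

Now take any weight, and let $w_\pm(t)$ be its values at $U=\pm1$. Formula (4) gives $F_w=Uk(T)$, where

$$k(t)=\frac{2t\,w_+(t)w_-(t)}{A\{w_+(t)+w_-(t)\}}\mathbf 1(t_1\le t\le t_2)\ge0.$$

Since $\int Tk(T)\,d\nu=1$ and $T\le2$,

$$V(F_w)=E\Big\{\sum_jk(T_j)\Big\}^2\ge\Big\{\int k(T)\,d\nu\Big\}^2\ge\frac14.$$

Hence $V(F_w)/V_*\ge(1-\pi)/(8\pi)=(e^{m/2}-1)/8$.

**Example 2 (the worst case).** Let the visits form a unit-rate Poisson process on $[0,m]$. Lemma 7 provides bounded predictable processes $z_\pm$ for which

$$r_\pm=E\Big\{\sum_jz_\pm(T_j)\Big\}^2\Big/E\sum_jz_\pm(T_j)^2$$

is arbitrarily close to $\kappa_\pm$. Scale them so that both denominators equal 2.

Assign each subject independently to stratum $+$ or $-$ with equal probabilities. Let $X$ consist of 1 and the stratum indicator, and let $Z(t)=Uz_\pm(t)$ in stratum $\pm$. Conditions A and C hold, and $E_\nu(Z\mid T,X)=0$. Hence $F_0=Z/2$ and $V(F_0)=(r_++r_-)/4$.

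The instrument equal to $r_\pm^{-1}Z/(r_+^{-1}+r_-^{-1})$ in stratum $\pm$ satisfies (3) and has variance $(r_+^{-1}+r_-^{-1})^{-1}$. Thus

$$V(F_0)/V_*\ge(r_++r_-)^2/(4r_+r_-),$$

and the right side is arbitrarily close to $K(m)$. If $f$ equals $Z$ in stratum $\pm$ and zero in the other stratum, then $ES_f^2/\int f^2\sigma^2d\nu=r_\pm$.

## 5 Concluding remarks

The bound $V_*$ refers to the marginal model (2). A smaller variance may be attainable when the mean is known to be correct given the subject's whole design. Without Condition B we prove the comparison in Theorem 1, but not that $V_n$ converges or that $\hat\beta$ is efficient. The limit theorems hold at each fixed law. They give no rate at which $V_n$ approaches $V_*$, and we have not examined finite-sample performance.

## 6 Appendix

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ and may change between occurrences. Put $\bar N=\sum_j(1+|Y_j|)$.

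**Condition A.**

- (A1) $X$ and $Z$ are bounded, and $\varphi$ has a positive, locally Lipschitz derivative on $\mathbb R$.
- (A2) $EN>0$, and $E\bar N^{2+v}<\infty$ for some $v\in(0,1]$.
- (A3) Equation (2) holds, and $TV(\gamma_0)<\infty$.
- (A4) $E_\nu(XX^\top\mid T)\ge cI$. For no $u\ne0$ does $u^\top Z$ equal a function of the form $a(T)^\top X$ $\nu$-almost everywhere.

**Condition B.**

- (B1) $E_\nu(|\varepsilon|\mid H)\ge c$ and $\sigma^2(H)\le C$.
- (B2) $P\{N=j\mid N\ge j,\ (H_k,Y_k)_{k\le j}\}\ge c$ for all $j\ge1$.

**Condition C.** (B1) holds and $N(0)=0$. In some right-continuous filtration to which $N(\cdot)$ is adapted, and in which $(H_j,Y_j)$ is known at time $T_j$, the process $N(\cdot)$ has a continuous compensator $\Lambda$ with $\Lambda(\tau)\le m$.

We write $|\cdot|$ for the Euclidean, $\ell^2$ or Hilbert–Schmidt norm. The symbol $E_1$ denotes expectation with group 1 held fixed, and $E_{\mathcal D}$ expectation with groups 1 and 2 held fixed. A term of order $n^{-c}$ keeps that form when multiplied by a power of $\rho^{-1}$.

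For $f\in L^2(\nu)$, define

$$m_f(T)=\{E_\nu(\dot\mu XX^\top\mid T)\}^{-1}E_\nu(\dot\mu Xf\mid T),\qquad f^\perp=f-m_f(T)^\top X.$$

The map $f\mapsto f^\perp$ is an orthogonal projection in $L^2(\dot\mu\,d\nu)$, and is applied to vectors componentwise. By (A1) and (A4), it is also bounded in the supremum norm. The matrix $A_0=\int\dot\mu(Z^\perp)^{\otimes2}d\nu$ is positive definite by (A4). Hence $A_0^{-1}Z^\perp\in\mathcal F$, and splitting $Z$ into $Z^\perp$ and $Z-Z^\perp$ gives

$$\|X^\top a(T)+Z^\top b\|_2^2\ge c(\|a\|_2^2+|b|^2).\tag{8}$$

**Lemma 1.** *Assume Condition A and let $\omega=v/(2+v)$. If $|f|\le C$, then*

$$E\Big\{\bar N\sum_j|f(H_j)|(1+|Y_j|)\Big\}\le C\|f\|_1^\omega.$$

*Consequently $\sum_j|f(H_j)|(1+|Y_j|)$ and $S_f$ have second moments at most $C\|f\|_1^\omega$.*

**Proof of Lemma 1.** The event $\bar N\le R$ contributes at most $R^2\|f\|_1$, and its complement at most $CR^{-v}$. Take $R=\|f\|_1^{-1/(2+v)}$. □

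**Lemma 2.** *Under Condition A, with probability tending to one, (5) has a minimizer and every minimizer satisfies*

$$\sup_t|\tilde\gamma(t)|+TV(\tilde\gamma)\le C,\qquad|\tilde\beta-\beta_0|^2+\|\tilde\gamma-\gamma_0\|_2^2\le Ch.$$

**Proof of Lemma 2.** For $\theta=(\beta,\gamma)$, put $\|\theta\|^2=|\beta|^2+\|\gamma\|_2^2$ and $l_\theta=\sum_j\{\Phi(\eta_j)-Y_j\eta_j\}$. With $R_1=2TV(\gamma_0)+1$, let

$$\Theta_n=\{\theta:TV(\gamma-\gamma_0)\le R_1,\ \|\theta-\theta_0\|^2\le R_2h\}.$$

We have $\sup|a|\le TV(a)+(EN)^{-1/2}\|a\|_2$. Once $R_2h\le1$, the elements of $\Theta_n$ are therefore bounded by a constant free of $R_2$. By (2) and (8), $E(l_\theta-l_{\theta_0})\ge c_1\|\theta-\theta_0\|^2$ on $\Theta_n$, with $c_1$ free of $R_2$. Take $R_2=R_1/c_1$. If either constraint defining $\Theta_n$ is an equality, then

$$E(l_\theta-l_{\theta_0})+h\{TV(\gamma)-TV(\gamma_0)\}\ge h.\tag{9}$$

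We use two results from van der Vaart (1998). By Example 19.11, a class of uniformly bounded functions of uniformly bounded variation has log bracketing number at most $C/\epsilon$ in $L^2$ of any probability measure. By Lemma 19.34, a class with envelope $\bar l$, $L^2(P)$ norms below $\delta$ and log bracketing numbers $e(\epsilon)\ge1$ satisfies

$$E^*\sup_l n_0^{1/2}|(\mathbb P_1-P)l|\le C\int_0^\delta e(\epsilon)^{1/2}d\epsilon+Cn_0^{1/2}E\big[\bar l\,\mathbf 1\{\bar l>n_0^{1/2}\delta e(\delta)^{-1/2}\}\big].\tag{10}$$

On $\Theta_n$,

$$|l_\theta-l_{\theta'}|\le C\sum_j(1+|Y_j|)\{|\beta-\beta'|+|\gamma(T_j)-\gamma'(T_j)|\}.$$

Bracket $\gamma$ in $L^2$ of the finite measure $J\mapsto E\{\bar N\sum_{T_j\in J}(1+|Y_j|)\}$, and place $\beta$ on a grid. The Cauchy–Schwarz inequality then gives $e(\epsilon)\le C/\epsilon$, for $\epsilon\le1$, for the class $\{l_\theta-l_{\theta_0}:\theta\in\Theta_n\}$. This class has envelope $C\bar N$, and its $L^2(P)$ norms are at most $Ch^{\omega/4}$ by Lemma 1.

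Take $\delta=n^{-c}$ with $c$ small. The right side of (10) is at most $C\delta^{1/2}+Cn_0^{-v/2}\delta^{-3(1+v)/2}$, which is polynomially small. Hence

$$\sup_{\Theta_n}|(\mathbb P_1-P)(l_\theta-l_{\theta_0})|=o_p(h).$$

By (9), with probability tending to one, the criterion (5) exceeds its value at $\theta_0$ at every point of $\Theta_n$ where a constraint is an equality. By convexity the same holds outside $\Theta_n$. The finite-dimensional problem of Section 2.3 then has a nonempty compact sublevel set, and all minimizers lie in $\Theta_n$. □

**Lemma 3.** *Assume Condition A.*

*(a) Let $|f|\le C$ and let $\mathcal J$ be a finite family of disjoint intervals, both nonrandom. Put $\Delta_J=(\mathbb P_k-P)\sum_{T_j\in J}f(H_j)$, where $k=1$ or $2$. Uniformly in $f$ and $\mathcal J$,*

$$E\max_{J\in\mathcal J}\Big|\frac{\Delta_J}{\nu(J)+h}\Big|^{2+v}\le Cn^{-c}.$$

*(b) With probability tending to one, $\nu(J_k)\ge h/2$ and $\nu(J_k\setminus\{s_k\})\le4h$ for all $k$. On this event, if $\bar a$ equals $a(s_k)$ on $J_k$, then*

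$$\|a-\bar a\|_1\le4h\,TV(a).\tag{11}$$

**Proof of Lemma 3.** (a) Let $r=2+v$, $b_J=\nu(J)+h$ and $x_J=EN(J)^2/(n_0b_J^2)$. Rosenthal's inequality gives

$$E|\Delta_J/b_J|^r\le C\{x_J^{r/2}+n_0^{1-r}h^{-r}EN(J)^r\}.$$

Since $\sum_JN(J)^2\le N^2$, we have $\sum_Jx_J\le C\rho^{-3}$. Lemma 1 gives $x_J\le Cb_J^{\omega-2}/n_0\le C\rho^{-3}h^\omega$. The sum over $J$ of the displayed bounds is therefore at most

$$C\rho^{-3}(\rho^{-3}h^\omega)^{v/2}+C\rho^{1-2r}n^{-v/2}\le Cn^{-c}.$$

(b) Choose cut points as in Step 2, using $\nu$ in place of the empirical measure and $h/8$ in place of $h$. These points and the intervals between them form a nonrandom partition whose non-singleton pieces have mass at most $h/8$. Any interval $J$ contains at most $C\{1+\nu(J)/h\}$ pieces, and partly covers at most two more. Applying (a) with $f=1$ gives, uniformly over intervals,

$$|\mathbb P_1N(J)-\nu(J)|\le h/4+o_p(1)\{\nu(J)+h\}.$$

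Thus, with probability tending to one, empirical mass at least $h$ implies $\nu(J)\ge h/2$, and empirical mass below $h$ implies $\nu(J)\le2h$. Each $J_k$ is of the first kind. Each $J_k\setminus\{s_k\}$ consists of at most two intervals of the second kind. Finally, the oscillations of $a$ over the cells sum to at most $TV(a)$, which gives (11). □

**Lemma 4.** *Assume Condition A.*

*(a) With probability tending to one, $|\hat{\mathbf f}|\le C$ on the support of $H$.*

*(b) Let $a$ be determined by group 1, with $\sup|a|+TV(a)\le C$ with probability tending to one. Then*

$$\int\hat{\mathbf f}\,\tilde wX^\top a(T)\,d\nu=O_p\{h+\rho^{-2}n^{-1/2}(\|a\|_1+h)^{\omega/2}\}.$$

*(c) For each fixed $x\in\ell^2$, $\|x^\top\hat{\mathbf f}-(x^\top\mathbf f)^\perp\|_2\xrightarrow{P}0$.*

**Proof of Lemma 4.** Fix group 1 in the events of Lemmas 2 and 3(b). Then $c\le\tilde w\le C$ and $\|\tilde w-\dot\mu\|_2\le Ch^{1/2}$. Put $\nu_k=\nu(J_k)$, $G_k=E_1\hat G_k$ and $B_k=E_1\hat B_k$. By (A1) and (A4), $G_k\ge c\nu_kI$ and $|B_k|\le C\nu_k$.

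(a) Apply Lemma 3(a) to group 2, with $f=1$ and with the entries of $\tilde wXX^\top$. With probability tending to one,

$$\hat G_k\ge c\nu_kI\quad\text{and}\quad|\hat B_k|\le C\nu_k\quad\text{for all }k.\tag{12}$$

This proves (a).

(b) Let $\mathbf f_n=\mathbf f-B_kG_k^{-1}X$ on $J_k$, and put

$$R_k=\hat B_k-B_kG_k^{-1}\hat G_k=\mathbb P_2\sum_{T_j\in J_k}\tilde w_j\mathbf f_n(H_j)X_j^\top.$$

Then $E_1R_k=0$, $\hat{\mathbf f}-\mathbf f_n=-R_k\hat G_k^{-1}X$ on $J_k$, and

$$E_1|R_k|^2+E_1|\hat G_k-G_k|^2\le CE_1N(J_k)^2/n_0.\tag{13}$$

By (11), replacing $a$ by $\bar a$ changes the integral by $O_p(h)$. Moreover,

$$\int\hat{\mathbf f}\,\tilde wX^\top\bar a\,d\nu=-\sum_kR_ka(s_k)+\sum_kR_k\hat G_k^{-1}(\hat G_k-G_k)a(s_k).$$

The first sum is the centred average $\mathbb P_2\sum_j\tilde w_j\mathbf f_n(H_j)X_j^\top\bar a(T_j)$. By Lemma 1, its conditional second moment is at most $C\|\bar a\|_1^\omega/n_0$.

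On the event (12), the second sum has norm at most $Ch^{-1}\sum_k|R_k||\hat G_k-G_k||a(s_k)|$. By (13) and Lemma 1, the conditional mean of this bound is at most

$$\frac C{n_0h}E_1\Big\{N\sum_j|\bar a(T_j)|\Big\}\le C\rho^{-2}n^{-1/2}\|\bar a\|_1^\omega.$$

Since $\|\bar a\|_1\le\|a\|_1+Ch\le C$, part (b) follows.

(c) On the event (12), $\|\hat{\mathbf f}-\mathbf f_n\|_2^2\le C\sum_k|R_k|^2/\nu_k$. By (13), this is $O_p\{(n_0h)^{-1}\}=o_p(1)$.

Let $f=x^\top\mathbf f$. Let $\Pi_n$ be the projection in $L^2(\tilde w\,d\nu)$ on the functions $X^\top a(T)$ with $a$ constant on cells. Then $x^\top\mathbf f_n=f-\Pi_nf$, so

$$x^\top\mathbf f_n-f^\perp=(I-\Pi_n)(X^\top m_f)-\Pi_nf^\perp.$$

The first term tends to zero in $L^2(\nu)$: approximate $m_f$ by a fixed step function and apply (11). For $g$ in the range of $\Pi_n$,

$$\Big|\int f^\perp g\tilde w\,d\nu\Big|=\Big|\int f^\perp g(\tilde w-\dot\mu)\,d\nu\Big|\le Ch^{1/2}\|g\|_2.$$

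Hence $\|\Pi_nf^\perp\|_2\le Ch^{1/2}$. □

**Lemma 5.** *Condition C implies Condition B. Under Conditions A and B, for $r=1,2$ and every $f\in L^1(\nu)$,*

$$c\|f\|_r^r\le E|S_f|^r\le C\|f\|_r^r,$$

*where infinite values are allowed.*

**Proof of Lemma 5.** Under Condition C, on $\{N\ge j\}$, consider $\mathbf 1\{N(t)=j\}\exp\{\Lambda(t)-\Lambda(T_j)\}$ for $t\ge T_j$. This is the stochastic exponential of $\Lambda-N$ started at $T_j$. It is bounded by $e^m$, so it is a martingale with initial value 1. This gives (B2) with $c=e^{-m}$.

Now assume Condition B. Put $u_j=f(H_j)\varepsilon_j$ and $S^{(j)}=u_1+\dots+u_j$, with $S^{(0)}=0$. By (B1), $E\sum_j|u_j|^r$ lies between constant multiples of $\|f\|_r^r$. By (B2) and $u_j=S^{(j)}-S^{(j-1)}$,

$$E|S_f|^r=\sum_{j\ge1}E|S^{(j)}|^r\mathbf 1(N=j)\ge c\sum_{j\ge1}E|S^{(j)}|^r\mathbf 1(N\ge j)\ge c2^{-r}E\sum_j|u_j|^r.$$

The upper bound for $r=1$ is the triangle inequality. For $r=2$, the Cauchy–Schwarz inequality gives $S_f^2\le2\sum_j(N-j+1)^2u_j^2$. By (B2), given the first $j$ visits, the event $N\ge j+k$ has probability at most $(1-c)^k$. Hence $ES_f^2\le CE\sum_ju_j^2$. □

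The next proof adapts the completion of squares used in linear-quadratic control.

**Lemma 6.** *Let a simple counting process with $N(0)=0$ and $EN(\tau)^2<\infty$ have a continuous compensator with $\Lambda(\tau)\le m$. Let the variables $u_j$ be uniformly bounded and known at the jump times $T_j$. Then*

$$\kappa_-E\sum_ju_j^2\le E\Big(\sum_ju_j\Big)^2\le\kappa_+E\sum_ju_j^2.$$

**Proof of Lemma 6.** Fix $\kappa>0$ outside $[\kappa_-,\kappa_+]$, and let $\Psi(a)=\kappa(1-a^{-1})-\log a$. Then $\Psi(1)=0$, $\Psi(\kappa)=\kappa-1-\log\kappa>m$ and $\Psi'(a)=(\kappa-a)/a^2$. There is thus a unique $a_t$ between 1 and $\kappa$ with

$$\Psi(a_t)=m-\Lambda(t).\tag{14}$$

This process is continuous, adapted and bounded away from $\kappa$. It satisfies $da_t=a_t^2(a_t-\kappa)^{-1}d\Lambda(t)$.

Put $S(t)=\sum_{T_j\le t}u_j$. Apply the product rule to $a_tS(t)^2$, using at each jump the identity

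$$a(2su+u^2)-\kappa u^2=(a-\kappa)\Big(u+\frac{as}{a-\kappa}\Big)^2-\frac{a^2s^2}{a-\kappa}.$$

The result is

$$\begin{aligned}a_\tau S(\tau)^2-\kappa\sum_ju_j^2={}&\sum_j(a_{T_j}-\kappa)\Big\{u_j+\frac{a_{T_j}S(T_j-)}{a_{T_j}-\kappa}\Big\}^2\\&-\int_0^\tau\frac{a_t^2S(t-)^2}{a_t-\kappa}\,d\{N(t)-\Lambda(t)\}.\end{aligned}\tag{15}$$

The last integrand is predictable and bounded in absolute value by $CN(\tau)^2$. Since $\Lambda(\tau)\le m$, the integral has mean zero.

If $\kappa>\kappa_+$, then $1\le a_t<\kappa$, and (15) gives $ES(\tau)^2\le\kappa E\sum_ju_j^2$. If $\kappa<\kappa_-$, then $\kappa<a_t\le1$, and (15) gives the reverse inequality. Let $\kappa$ tend to $\kappa_\pm$. □

**Lemma 7.** *For a unit-rate Poisson process on $[0,m]$, each constant in Lemma 6 is approached by variables $u_j=z(T_j)$ with $z$ bounded, adapted and left continuous.*

**Proof of Lemma 7.** Take $\kappa=\kappa_+$ or $\kappa_-$, and define $a_t$ by (14). Then $a_0=\kappa$, $a_m=1$, and $a_t\ne\kappa$ for $t>0$. For small $\delta>0$, define recursively

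$$z(t)=\mathbf 1(\delta<t\le2\delta)\ \text{ for }t\le T_1,\qquad z(t)=-\frac{a_tS(t-)}{a_t-\kappa}\ \text{ for }t>T_1.$$

Then $S$ vanishes on $[0,\delta]$. Both $S$ and $z$ are bounded by $C_\delta^{N+1}$, which has all moments. Thus (15) holds and its integral has mean zero. All squares in its sum vanish except possibly the first. Therefore

$$\Big|ES(m)^2-\kappa E\sum_ju_j^2\Big|\le\sup_{t\le2\delta}|a_t-\kappa|\,P(\delta<T_1\le2\delta)\le\sup_{t\le2\delta}|a_t-\kappa|\,E\sum_ju_j^2.$$

The supremum tends to zero with $\delta$. To make $z$ bounded, set it to zero after the $j_0$th visit. Both expectations converge as $j_0\to\infty$, by dominated convergence. □

**Proof of Theorem 1.** We work on the events of Lemmas 2, 3(b) and 4(a). Define

$$D=\int\hat{\mathbf f}\,\tilde wZ^\top d\nu,\qquad\Omega=E_{\mathcal D}S_{\hat{\mathbf f}}^{\otimes2}+\rho I.$$

*Comparison of variances.* Fix $F\in\mathcal F$ and $\epsilon>0$. By the Stone–Weierstrass theorem, the functions $x^\top\mathbf f$ are uniformly dense in the continuous functions on the compact support of $H$. By Lusin's theorem, $F$ is then the $L^2(\nu)$ limit of a uniformly bounded sequence of functions $Q^\top\mathbf f$, where each $Q$ has $p$ columns in $\ell^2$.

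Because $F^\perp=F$, the functions $(Q^\top\mathbf f)^\perp$ converge to $F$ in the same sense. Multiplying by matrices that tend to $I$ makes them satisfy (3). By Lemma 1, there is therefore a fixed $Q$ such that $F'=(Q^\top\mathbf f)^\perp$ lies in $\mathcal F$ and $V(F')\le V(F)+\epsilon I$. Lemmas 1, 2 and 4 give

$$Q^\top D\xrightarrow{P}I,\qquad Q^\top\Omega Q\xrightarrow{P}V(F').$$

In particular, $D$ has rank $p$ with probability tending to one. Put

$$\bar V_n=(D^\top\Omega^{-1}D)^{-1},\quad Q_n=\Omega^{-1}D\bar V_n,\quad F_n=Q_n^\top\hat{\mathbf f},\quad V_n=E_{\mathcal D}S_{F_n}^{\otimes2}.$$

Whenever $\tilde Q^\top D=I$, we have $\tilde Q^\top\Omega\tilde Q-\bar V_n=(\tilde Q-Q_n)^\top\Omega(\tilde Q-Q_n)\ge0$. Take $\tilde Q=Q(D^\top Q)^{-1}$. Since $\epsilon$ is arbitrary,

$$V_n+\rho Q_n^\top Q_n=\bar V_n\le V(F)+o_p(1).\tag{16}$$

As $\mathcal F$ is not empty, $\bar V_n=O_p(1)$ and $|Q_n|=O_p(\rho^{-1/2})$.

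*Estimation of the coefficients.* A variance calculation gives $|\hat D-D|=O_p(n^{-1/2})$. Since $|\xi|\le C\bar N$, splitting at $\bar N=n^{1/8}$ gives

$$E_{\mathcal D}\big|\mathbb P_3\xi^{\otimes2}-E_{\mathcal D}\xi^{\otimes2}\big|\le C(n^{-1/4}+n^{-v/8}).$$

By Lemmas 1 and 2, $E_{\mathcal D}|\xi-S_{\hat{\mathbf f}}|^2\le Ch^{\omega/2}$. Hence $|\hat\Omega-\Omega|=O_p(n^{-c})$. The inverses of $\Omega$ and $\hat\Omega$ have operator norms at most $\rho^{-1}$, and $\hat\Omega^{-1}-\Omega^{-1}=\hat\Omega^{-1}(\Omega-\hat\Omega)\Omega^{-1}$. With $\hat Q=\hat\Omega^{-1}\hat D\hat V$, it follows that

$$|\hat V-\bar V_n|+|\hat Q-Q_n|=O_p(n^{-c}).\tag{17}$$

Equations (16) and (17) prove (b).

*Linear expansion.* By Taylor's theorem,

$$Y-\tilde\mu=\varepsilon+\tilde wZ^\top(\beta_0-\tilde\beta)+\tilde wX^\top(\gamma_0-\tilde\gamma)(T)+r(H),$$

where $|r|\le C(\eta_0-\tilde\eta)^2$, so that $\|r\|_1\le Ch$. Put $e=\hat{\mathbf f}\{\tilde wX^\top(\gamma_0-\tilde\gamma)(T)+r\}$. Since $\hat Q^\top\hat D=I$,

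$$\hat\beta-\beta_0=\hat Q^\top\mathbb P_3S_{\hat{\mathbf f}}+\hat Q^\top\mathbb P_3\sum_je(H_j).$$

Lemma 4(b) with $a=\gamma_0-\tilde\gamma$ gives $\int e\,d\nu=O_p(h+\rho^{-2}n^{-1/2}h^{\omega/4})=O_p(h)$. By Lemma 1, the conditional variance of $\mathbb P_3\sum_je(H_j)$ is at most $Ch^{\omega/2}/n=o(h^2)$. The second term is therefore $O_p(\rho^{-1/2}h)=o_p(n^{-1/2})$.

By (2), $\mathbb P_3S_{\hat{\mathbf f}}$ has conditional mean zero, so it is $O_p(n^{-1/2})$. Using (17),

$$n^{1/2}(\hat\beta-\beta_0)=n^{1/2}\mathbb P_3S_{F_n}+o_p(1).\tag{18}$$

Given $\mathcal D$, the summands are independent and centred, with covariance $V_n=O_p(1)$. Also $n_3/n\to1$, and

$$n^{-v/2}E_{\mathcal D}|S_{F_n}|^{2+v}=O_p(n^{-v/2}\rho^{-1-v/2})=o_p(1).$$

This is Lyapunov's condition, and (a) follows. □

**Proof of Theorem 2.** (a) Truncate $F_*$, apply $\perp$ and renormalize. This produces elements of $\mathcal F$ that converge to $F_*$ in $L^2(\nu)$. By Lemma 5 and (16),

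$$V_n\le\bar V_n\le V_*+o_p(1).\tag{19}$$

Lemma 5 also gives $\|F_n\|_2=O_p(1)$.

By construction, $\int F_n\tilde wZ^\top d\nu=I$. For fixed $a$ of bounded variation, Lemma 4(b) and $|Q_n|=O_p(\rho^{-1/2})$ give $\int F_n\tilde wX^\top a\,d\nu=o_p(1)$. The bound on $\|F_n\|_2$ allows us to replace $\tilde w$ by $\dot\mu$ in both relations, with error $o_p(1)$. It also extends the second relation, with $\dot\mu$, to all square integrable $a$.

The components of $d_*-\dot\mu Z$ lie in $\mathcal M$. Therefore

$$E_{\mathcal D}S_{F_n}S_{F_*}^\top=\Big(\int F_nd_*^\top d\nu\Big)V_*\xrightarrow{P}V_*.$$

Together with (19), this yields

$$E_{\mathcal D}|S_{F_n}-S_{F_*}|^2=\operatorname{tr}V_n-\operatorname{tr}V_*+o_p(1)\le o_p(1).$$

We may thus replace $F_n$ by $F_*$ in (18). The $2n_0=o(n)$ subjects outside group 3 contribute $o_p(1)$ to $n^{-1/2}\sum_iS_{F_*,i}$, which gives the expansion. Finally, $V_n\to V_*$ in probability, and so does $\hat V$, by (17) and (19).

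(b) Let $P$ be the law of one subject's record. For $g\in L^\infty(P)$, define $Lg$ and $Mg$ in $L^\infty(\nu)$ by

$$E(gS_f)=\int f\,Lg\,d\nu,\qquad E\Big\{g\sum_jf(H_j)\Big\}=\int f\,Mg\,d\nu,\qquad f\in L^1(\nu).$$

Then $\|Mg\|_\infty\le\|g\|_\infty$, and $L1=0$ by (2).

For bounded $d(H)$, Lemma 5 with $r=1$ shows that $S_f\mapsto\int fd\,d\nu$ is a functional of norm at most $C\|d\|_\infty$ on a subspace of $L^1(P)$. Extend it by the Hahn–Banach theorem and centre the representing function. This gives a function $g$ with

$$Lg=d,\qquad Eg=0,\qquad\|g\|_\infty\le C\|d\|_\infty.\tag{20}$$

Let $\mathcal T$ be the linear space of bounded centred $g$ such that $Lg=\dot\mu\{X^\top a(T)+Z^\top b\}$ for some $b\in\mathbb R^p$ and some $a$ of bounded variation.

*Every $g\in\mathcal T$ is a score.* Put $\Delta_s=\varphi\{\eta_0+s(X^\top a+Z^\top b)\}-\mu$. Then $\Delta_s=sLg+O(s^2)$ uniformly. A law $(1+k)P$, with $k$ bounded and centred, satisfies (2) at $(\beta_0+sb,\gamma_0+sa)$ if and only if

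$$Lk=\Delta_s(1+Mk).\tag{21}$$

Use (20) to choose $k_1,k_2,\dots$ with

$$Lk_1=\Delta_s-sLg+s\Delta_sMg,\qquad Lk_{i+1}=\Delta_sMk_i.$$

Then $\|k_1\|_\infty=O(s^2)$ and $\|k_{i+1}\|_\infty\le C|s|\,\|k_i\|_\infty$. For small $s$, the function $k=sg+\sum_ik_i$ solves (21) and equals $sg+O(s^2)$ uniformly.

The laws $(1+k)P$ form a path that is differentiable in quadratic mean with score $g$. Their densities lie in $[1/2,3/2]$, so they satisfy Condition A. The parameter $\beta$ is identified by (A4). Its derivative along the path is

$$b=\int F_*\,Lg\,d\nu=E(S_{F_*}g),$$

so $S_{F_*}$ is a gradient.

*The components of $S_{F_*}$ lie in the closure of $\mathcal T$.* Let $\zeta\in L^2(P)$ be centred and orthogonal to $\mathcal T$. If $g$ is bounded and $Lg=0$, then $g-Eg\in\mathcal T$, and so $E(\zeta g)=0$. These functions $g$ form the annihilator of $\{S_f:f\in L^1(\nu)\}$, which is closed in $L^1(P)$ by Lemma 5. By the Hahn–Banach theorem, $\zeta=S_f$ for some $f\in L^1(\nu)$. Lemma 5 with $r=2$ then gives $f\in L^2(\nu)$.

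By (20), every pair $(a,b)$ arises from some $g\in\mathcal T$. Hence $f$ is orthogonal in $L^2(\nu)$ to $\dot\mu Z$ and, by density, to $\mathcal M$. It follows that

$$E(\zeta S_{F_*})=V_*\int fd_*\,d\nu=0.$$

Thus $S_{F_*}$ is the efficient influence function. The remaining assertions are the convolution theorem, the local asymptotic minimax theorem and the characterization of efficient estimators for a linear tangent set (van der Vaart (1998), Theorems 25.20 and 25.21 and Lemma 25.23). □

**Proof of Theorem 3.** (a) For bounded $f$, apply Lemma 6 to $u_j=f(H_j)\varepsilon_j\mathbf 1(|\varepsilon_j|\le R)$, and let $R\to\infty$ using (A2). Lemma 5 extends the inequalities to $L^2(\nu)$.

(b) For $F\in\mathcal F$, we have $ES_FS_{F_*}^\top=(\int Fd_*^\top d\nu)V_*=V_*$. Hence $V(F)-V_*=E(S_F-S_{F_*})^{\otimes2}\ge0$.

For the upper bound, let $\mathcal R=\sigma^{-1}\mathcal C\sigma^{-1}$. By (a), this self-adjoint operator has spectrum in $[\kappa_-,\kappa_+]$. Kantorovich's inequality states that, for such an operator and the inner product of $L^2(\nu)$,

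$$\langle x,\mathcal Rx\rangle\langle x,\mathcal R^{-1}x\rangle\le K(m)\|x\|_2^4.$$

We use it as in the classical comparison of ordinary and generalized least squares (Bloomfield and Watson (1975)).

For $u\ne0$, put $x=\sigma u^\top F_0$ and $y=\sigma u^\top F_*$. By (4), $\sigma^2u^\top F_0$ has the form $\dot\mu\{Z^\top b+X^\top a(T)\}$ with $a$ bounded. Both $F_0$ and $F_*$ satisfy (3), so $\langle x,y-x\rangle=0$. The Cauchy–Schwarz inequality gives

$$\|x\|_2^4=\langle x,y\rangle^2\le\langle x,\mathcal R^{-1}x\rangle\langle y,\mathcal Ry\rangle.$$

Combining the two inequalities,

$$u^\top V(F_0)u=\langle x,\mathcal Rx\rangle\le K(m)\langle y,\mathcal Ry\rangle=K(m)\,u^\top V_*u.$$

Part (c) follows from Example 2 and Lemma 7, and part (d) from Example 1. □

## References

Bennett, A. and Kallus, N. (2023). The variational method of moments. *Journal of the Royal Statistical Society, Series B*, **85**, 810–841.

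Bickel, P. J. (1982). On adaptive estimation. *The Annals of Statistics*, **10**, 647–671.

Bloomfield, P. and Watson, G. S. (1975). The inefficiency of least squares. *Biometrika*, **62**, 121–128.

Carrasco, M. and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. *Econometric Theory*, **16**, 797–834.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics*, **34**, 305–334.

Cheng, G., Zhou, L. and Huang, J. Z. (2014). Efficient semiparametric estimation in generalized partially linear additive models for longitudinal/clustered data. *Bernoulli*, **20**, 141–163.

Cheng, M.-Y., Honda, T. and Li, J. (2016). Efficient estimation in semivarying coefficient models for longitudinal/clustered data. *The Annals of Statistics*, **44**, 1988–2017.

Guan, Y., Jalilian, A. and Waagepetersen, R. (2015). Quasi-likelihood for spatial point processes. *Journal of the Royal Statistical Society, Series B*, **77**, 677–697.

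Hristache, M. and Patilea, V. (2011). Semiparametric efficiency bounds for seemingly unrelated conditional moment restrictions. arXiv:1111.6428.

Huang, M.-Y. and Huang, C.-Y. (2023). Improved semiparametric estimation of the proportional rate model with recurrent event data. *Biometrics*, **79**, 1686–1700.

Lai, T. L. and Small, D. (2007). Marginal regression analysis of longitudinal data with time-dependent covariates: a generalized method-of-moments approach. *Journal of the Royal Statistical Society, Series B*, **69**, 79–99.

Li, Y. (2011). Efficient semiparametric regression for longitudinal data with nonparametric covariance estimation. *Biometrika*, **98**, 355–370.

Lin, D. Y. and Ying, Z. (2001). Semiparametric and nonparametric regression analysis of longitudinal data (with discussion). *Journal of the American Statistical Association*, **96**, 103–113.

Mammen, E. and van de Geer, S. (1997). Locally adaptive regression splines. *The Annals of Statistics*, **25**, 387–413.

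Martinussen, T. and Scheike, T. H. (1999). A semiparametric additive regression model for longitudinal data. *Biometrika*, **86**, 691–702.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Pepe, M. S. and Anderson, G. L. (1994). A cautionary note on inference for marginal regression models with longitudinal data and general correlated response data. *Communications in Statistics – Simulation and Computation*, **23**, 939–951.

Sun, Y., Qi, L., Heng, F. and Gilbert, P. B. (2019). Analysis of generalized semiparametric mixed varying-coefficients models for longitudinal data. *Canadian Journal of Statistics*, **47**, 352–373.

Sun, Y., Sun, L. and Zhou, J. (2013). Profile local linear estimation of generalized semiparametric regression model for longitudinal data. *Lifetime Data Analysis*, **19**, 317–349.

Sun, Y. and Wu, H. (2005). Semiparametric time-varying coefficients regression model for longitudinal data. *Scandinavian Journal of Statistics*, **32**, 21–47.

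van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press, Cambridge.

Wang, N., Carroll, R. J. and Lin, X. (2005). Efficient semiparametric marginal estimation for longitudinal/clustered data. *Journal of the American Statistical Association*, **100**, 147–157.

Young, E. H. and Shah, R. D. (2024). Sandwich boosting for accurate estimation in partially linear models for grouped data. *Journal of the Royal Statistical Society, Series B*, **86**, 1286–1311.
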